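# An SSLE Algorithm for Optimization Problems with Linear Complementarity Constraints and the Exact Threshold for Its Smoothing Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a smoothing parameter can be decreased when only one step is taken for each of its values and the solution may be degenerate. We give a sequential systems of linear equations (SSLE) algorithm for minimizing a function with locally Lipschitz gradient under linear complementarity constraints. It solves one linear system per iteration and accepts any nonincreasing schedule $\{\mu_k\}$. Suppose that the problem is feasible, that the iterates are bounded, and that either the complementarity matrix is a P-matrix or the initial point is feasible and $\mu_0$ is small. No nondegeneracy, constraint qualification or second order condition is assumed. We prove that, once $\mu_k$ is small, at most $C_\varepsilon\log(3+1/\mu_T)$ of the first $T$ iterates lie at distance $\varepsilon$ or more from the M-stationary set, with a problem-dependent constant. A schedule $\mu_k\to0$ guarantees an M-stationary accumulation point of this algorithm if and only if $\limsup\mu_k^{1/k}=1$. If $\mu_k\to0$ and $\mu_{k+1}/\mu_k\to1$, all accumulation points are M-stationary. The whole sequence converges if the objective is analytic and $\sum\sqrt{\mu_k}<\infty$. For a linear objective, a geometric schedule with a problem-dependent ratio gives R-linear convergence to an M-stationary point.

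**Key words:** affine scaling, complementarity constraints, degeneracy, global convergence, sequential systems of linear equations, smoothing parameter

## 1. Introduction

Complementarity constraints arise when a decision must anticipate an equilibrium, as in bilevel programming, contact mechanics and market design. We consider the problem

$$
\text{(LCP)}\qquad \min f(x,y)\quad\text{s.t.}\quad Ax\le b,\quad w=Nx+My+q,\quad 0\le w\perp y\ge0, \tag{1.1}
$$

with $x\in\mathbb R^n$, $y,w\in\mathbb R^m$ and $b\in\mathbb R^p$. A feasible point is *degenerate* if $y_i=w_i=0$ for some $i$. Exponentially many branches of the feasible set can meet at such a point.

Fukushima, Luo and Pang [5] smooth the complementarity conditions and take one SQP step for each value of the smoothing parameter $\mu_k$. Li and Jian [11] replace the quadratic subproblem by three linear systems with a common matrix. Their parameters are prescribed in advance and decrease superlinearly. Both analyses assume that the limit is nondegenerate. Li and Jian also observe that their method depends strongly on the update of $\mu_k$ and on the Hessian approximation.

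This raises a question that the nondegeneracy assumption hides. Near a degenerate point, a method uses the smoothed problem to find a branch on which it can continue. If the smoothing disappears too quickly, it may never find one. *How fast may $\mu_k$ decrease if each of its values is used for just one linear system?*

Later methods mostly avoid this question. Some solve each subproblem to a tolerance before changing the parameter [9, 19, 20]. For linear constraints this can give M-stationary limits without a constraint qualification [9]. Others select or sample branches and obtain the stronger property of B-stationarity [6, 8, 12]. Variable smoothing methods such as [2] do keep a single loop, but their steps have length $O(\mu_k)$. They therefore need $\sum\mu_k=\infty$, and they need order $1/\mu$ iterations to travel a unit distance at smoothing level $\mu$.

We show that a suitable coefficient matrix reduces this dependence from $1/\mu$ to $\log(1/\mu)$, also at degenerate points. Assume that (1.1) is feasible, that $\nabla f$ is locally Lipschitz and that the iterates are bounded. Assume further that $M$ is a P-matrix, or that $M$ is arbitrary, the initial point is feasible and $\mu_0$ is small (Proposition 3.2). Our algorithm then has the following properties.

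(a) For every nonincreasing schedule, at most $C_\varepsilon\log(3+1/\mu_T)$ of the iterates with $k\le T$ and $\mu_k$ small are $\varepsilon$-far from the M-stationary set (Theorem 4.2). The logarithmic order is attained.

(b) A schedule $\mu_k\to0$ guarantees an M-stationary accumulation point exactly when $\limsup\mu_k^{1/k}=1$ (Theorem 5.2). If $\mu_k\to0$ and $\mu_{k+1}/\mu_k\to1$, all accumulation points are M-stationary and the constraint violation is $O(\mu_k)$ (Theorem 4.3).

(c) If $f$ is analytic and $\sum\sqrt{\mu_k}<\infty$, the whole sequence converges (Theorem 4.5). For example, $\mu_k=\exp(-k/\log(k+3))$ gives convergence to a single M-stationary point.

(d) If $f$ is linear, every geometric schedule with ratio close enough to one gives R-linear convergence to an M-stationary point (Theorem 5.3).

We smooth by the squared distance to the complementarity set, not by the function used in [11]. The scaling is the first order affine scaling of [16], with a floor at the smoothing level that lets the iterates change branch. The analysis uses the bound on scaled projections of Dikin, Stewart and Todd (see [14, 15]) and an angle inequality of the type proved by Tseng and Luo [17]. Studying a homogeneous problem near a degenerate face is familiar from linear programming [18]. The new step is Lemma 4.1, which shows that the iterates leave a neighbourhood of any feasible point that is not M-stationary in logarithmic time, however often they change branch.

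Section 2 collects preliminary facts and Section 3 presents the algorithm. Global and strong convergence are proved in Section 4. Section 5 treats geometric schedules, and Section 6 discusses the limits of the results.

## 2. Preliminaries

Norms are Euclidean unless marked otherwise. Put

$$
s=(x,y),\qquad v(s)=(y,\ Nx+My+q,\ b-Ax)=Es+v(0),
$$
$$
K=\{(y,w,t):0\le y\perp w\ge0,\ t\ge0\},\qquad X=\{s:v(s)\in K\}.
$$

Then (1.1) is the problem of minimizing $f$ over $X$.

The set $K$ is a finite union of cones $Q=\prod_jQ_j$ with $Q_j\in\{\{0\},\mathbb R_+,\mathbb R\}$. Except in statements about P-matrices, our convergence proofs use only this property. They therefore also cover linear switching, vanishing and cardinality constraints. Throughout we assume:

**(A1)** $X\ne\emptyset$, and $f$ is differentiable with locally Lipschitz gradient.

For a vector $v$, let $\bar v$ be any nearest point of $K$, and call $r=v-\bar v$ its *residual*. For (1.1), one obtains $\bar v$ by taking positive parts and then setting a smallest member of each complementary pair to zero. We write $\widehat N_K$ and $N_K$ for the regular and limiting normal cones.

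DEFINITION 2.1. A point $s\in X$ is *M-stationary* if $-\nabla f(s)\in E^{\mathrm T}N_K(v(s))$. The set of these points is denoted by $\mathcal M$.

For (1.1) this means that there are multipliers $\lambda^y,\lambda^w$ and $\lambda\ge0$ with

$$
\nabla_xf=N^{\mathrm T}\lambda^w-A^{\mathrm T}\lambda,\qquad \nabla_yf=\lambda^y+M^{\mathrm T}\lambda^w,\qquad \lambda^{\mathrm T}(b-Ax)=\lambda_i^yy_i=\lambda_i^ww_i=0, \tag{2.1}
$$

such that, for each $i$, either $\lambda_i^y\lambda_i^w=0$ or both factors are positive. Every local minimizer of (1.1) is M-stationary [21]. At a nondegenerate point, M-stationarity is the stationarity notion of [11].

LEMMA 2.2.

(i) *$r_j\bar v_j=0$ for all $j$. If $|t_j|\le|\bar v_j|$ for all $j$, then $\bar v+t\in K$.*

(ii) *There are only finitely many cones $N_K(v^*)$, $v^*\in K$, and each is a finite union of polyhedral cones. The residual of every $v$ near $v^*$ belongs to $N_K(v^*)$. The set $\mathcal M$ is closed.*

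*Proof.* Part (i) holds because $\bar v$ is the projection of $v$ onto one of the cones $Q$.

The cone $\widehat N_K(u)=\bigcap_{Q\ni u}N_Q(u)$ is polyhedral and depends only on the sign vector of $u$. Suppose that $u\in K$ agrees in sign with $v^*$ on the support of $v^*$. Then the segment $(v^*,u]$ has a constant sign vector. Hence $N_K(v^*)$ is the union of the cones $\widehat N_K(u)$ over all such $u$.

The claim on residuals follows from $r\in\widehat N_K(\bar v)$ and $\|\bar v-v^*\|\le2\|v-v^*\|$. Finally, $N_K(u)\subseteq N_K(v^*)$ for $u\in K$ near $v^*$, and $E^{\mathrm T}N_K(v^*)$ is closed. So $\mathcal M$ is closed. □

LEMMA 2.3. *There are $\sigma>0$ and $\bar r>0$ such that every residual $r$ of a vector $v(s)$ satisfies*

$$
\|E^{\mathrm T}r\|\ge\sigma\|r\|\qquad\text{if }\|r\|\le\bar r. \tag{2.2}
$$

*If $M$ is a P-matrix, one can take $\bar r=\infty$.*

*Proof.* A cone $Q$ that misses the range of $v(\cdot)$ has positive distance from it, since both sets are polyhedra. Choose $\bar r$ below all these distances.

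Let $\|r\|\le\bar r$, and let $\bar v$ be the projection of $v(s)$ onto $Q$. Hoffman's error bound for consistent linear inequalities [7] gives $\hat s$ with $v(\hat s)\in Q$ and $\|s-\hat s\|\le\|r\|/\sigma$, where $\sigma$ does not depend on $s$. Since $r^{\mathrm T}(v(\hat s)-\bar v)\le0$,

$$
\|r\|^2\le r^{\mathrm T}E(s-\hat s)\le\|E^{\mathrm T}r\|\,\|r\|/\sigma .
$$

Now let $M$ be a P-matrix and write $r=(r^y,r^w,r^t)$. We have

$$
E^{\mathrm T}r=(N^{\mathrm T}r^w-A^{\mathrm T}r^t,\ r^y+M^{\mathrm T}r^w).
$$

Also $r_i^yr_i^w\ge0$, because either one factor vanishes or both are negative. The P-matrix $M^{\mathrm T}$ reverses the sign of no nonzero vector [4]. Thus $r^y+M^{\mathrm T}r^w$ vanishes on the closed cone $\{r_i^yr_i^w\ge0\ \forall i\}$ only at the origin.

By homogeneity, $\|(r^y,r^w)\|\le C\|E^{\mathrm T}r\|$, and so $\|A^{\mathrm T}r^t\|\le C'\|E^{\mathrm T}r\|$. The first argument, applied to the consistent system $Ax\le b$, bounds $\|r^t\|$ by a multiple of $\|A^{\mathrm T}r^t\|$. □

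Parts (i) and (ii) of the next lemma are the estimates of [14, 15] and [17] in the form we need. We prove all three parts together.

LEMMA 2.4. *Let $G=\beta I+E^{\mathrm T}Z^{-1}E$, where $\beta>0$ and $Z=\operatorname{diag}(\zeta_j)$ with $\zeta_j>0$. There is $\chi=\chi(E)$, and for each vector $g$ there is $\gamma=\gamma(E,g)>0$, such that for all $\beta$ and $Z$:*

(i) $\|Z^{-1}EG^{-1}\|\le\chi$;

(ii) $g^{\mathrm T}G^{-1}g\ge\gamma\|G^{-1}g\|$;

(iii) $g^{\mathrm T}G^{-1}g\ge\gamma\min\{|g^{\mathrm T}u|,1/\beta\}$ *for every $u$ with $|(Eu)_j|\le\zeta_j$ for all $j$.*

*Proof.* Write $G=\widehat E^{\mathrm T}W\widehat E$, where $\widehat E=\binom IE$ has $D$ rows and $W=\operatorname{diag}(\beta I,Z^{-1})$. Call $h\neq0$ *elementary* if the support of $\widehat Eh$ is minimal. There are finitely many elementary vectors up to scaling. By conformal decomposition [13], every $u$ is a sum of at most $D$ elementary vectors $h$ such that each nonzero entry of $\widehat Eh$ has the sign of the same entry of $\widehat Eu$.

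We may assume $g\ne0$. Decompose $d=G^{-1}g$ in this way. For each summand $h$,

$$
g^{\mathrm T}h=\sum_iW_{ii}(\widehat Ed)_i(\widehat Eh)_i>0,
$$

and all terms of this sum are nonnegative. If $(\widehat Ed)_i\ne0$, some summand has $(\widehat Eh)_i\ne0$, and then

$$
|W_{ii}(\widehat Ed)_i|\le\|g\|\,\|h\|/|(\widehat Eh)_i| .
$$

The last quotient takes finitely many values, which proves (i).

Let $\gamma_0$ be the least nonzero value of $|g^{\mathrm T}h|/\|h\|$ over elementary $h$. Summing $g^{\mathrm T}h\ge\gamma_0\|h\|$ over the summands of $d$ proves (ii).

For (iii), put $t=\min\{|g^{\mathrm T}u|/D,1/\beta\}$ and assume $t>0$. Some summand of $u$ has $|g^{\mathrm T}h|\ge t$. Shrink it so that $|g^{\mathrm T}h|=t$. Then $\|h\|\le t/\gamma_0$ and $|(Eh)_j|\le\zeta_j$. Hence

$$
h^{\mathrm T}Gh\le\beta\|h\|^2+\|Eh\|_1\le Ct,
$$

where $C$ depends only on $E$ and $\gamma_0$. The inequality $t^2\le(g^{\mathrm T}G^{-1}g)(h^{\mathrm T}Gh)$ finishes the proof. □

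## 3. Algorithm

The smoothed objective is $f(s)+\operatorname{dist}(v(s),K)^2/(2\mu)$. A *schedule* is a nonincreasing sequence $\{\mu_k\}\subset(0,1]$. Put

$$
\ell(t)=\log(3+1/t)\ge1\qquad(t>0).
$$

ALGORITHM S

*Step 0 (Initialization).* Choose $s^0$ and a schedule. Set $k:=0$.

*Step 1 (Scaling).* Compute a projection $\bar v^k$ of $v(s^k)$ onto $K$ and its residual $r^k$. Put

$$
\nu_k=\mu_k+\|r^k\|,\qquad\beta_k=\ell(\nu_k),\qquad Z_k=\operatorname{diag}(|\bar v^k_j|+\nu_k).
$$

*Step 2 (Search direction).* Solve the system of linear equations

$$
\begin{pmatrix}\beta_kI&E^{\mathrm T}\\E&-Z_k\end{pmatrix}\binom{d^k}{\xi^k}
=-\frac1{\nu_k}\binom{\mu_k\nabla f(s^k)+E^{\mathrm T}r^k}{0}. \tag{3.1}
$$

*Step 3 (Step size).* Let $\tau_k$ be the first $\tau\in\{\frac12,\frac14,\dots\}$ with $\tau\|\xi^k\|_\infty\le1$ and

$$
f(s^k+\tau d^k)\le f(s^k)+\tau\nabla f(s^k)^{\mathrm T}d^k+\tfrac14\tau\beta_k\|d^k\|^2. \tag{3.2}
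$$

*Step 4 (Update).* Set $s^{k+1}=s^k+\tau_kd^k$ and $k:=k+1$. Return to Step 1.

When discussing one iteration we omit the index $k$ and write

$$
G=\beta I+E^{\mathrm T}Z^{-1}E,\qquad\alpha=\mu/\nu\in(0,1],\qquad\pi=r/\nu,\qquad\delta(u)=u^{\mathrm T}G^{-1}u .
$$

Lemma 2.2(i) gives $\pi=Z^{-1}r$. Also $\|\pi\|\le1$ and $|v_j(s)|\le\zeta_j$, where $\zeta_j=Z_{jj}$. System (3.1) has the unique solution

$$
d=\alpha d_f+d_r,\qquad \xi=Z^{-1}Ed,\qquad\text{where }\ d_f=-G^{-1}\nabla f(s),\quad d_r=-G^{-1}E^{\mathrm T}\pi .
$$

Put $\delta_f=\delta(\nabla f(s))$ and $\delta_r=\delta(E^{\mathrm T}\pi)$. Since $\zeta_j\ge\nu$, every vector $u$ satisfies

$$
\beta\|G^{-1}u\|^2+\nu\|Z^{-1}EG^{-1}u\|^2\le\delta(u). \tag{3.3}
$$

Fix a closed ball $\Omega$. The letters $c$ and $C$ denote positive constants that may change from line to line. In this section they depend only on the problem and on $\Omega$. They never depend on the initial point or on the schedule, except where this is stated.

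LEMMA 3.1. *There are $\vartheta_0\in(0,1)$ and $C_0$ such that, whenever $s^k\in\Omega$:*

(i) *$\|d\|\le C/\beta$, $\ \|d_r\|\le\chi\|r\|$, $\ \delta_r\le\nu$, and $\delta(u)\ge c\nu\|u\|^2$ for all $u$;*

(ii) *Step 3 terminates, and $c\le\tau\le\frac12$;*

(iii) $\|r^{k+1}\|\le\|r+\tau\nu\xi\|$;

(iv) *if $\|r\|\le\bar r$, then* $\|r^{k+1}\|\le\vartheta_0\|r\|+\chi\mu\|\nabla f(s)\|$;

(v) $f(s^{k+1})-f(s^k)\le-\frac12\tau\alpha\delta_f+C_0\|r\|$.

*These constants depend on $f$ only through upper bounds for $\|\nabla f\|$ on $\Omega$ and for a Lipschitz constant $L$ of $\nabla f$ on a larger ball.*

*Proof.* (i) The vector $\alpha\nabla f+E^{\mathrm T}\pi$ is bounded and $G\succeq\beta I$, which gives the first bound. The second follows from $d_r=-G^{-1}E^{\mathrm T}Z^{-1}r$ and Lemma 2.4(i). The third follows from $EG^{-1}E^{\mathrm T}\preceq Z$ and $\pi^{\mathrm T}Z\pi=\nu\|\pi\|^2$. Finally, $\nu$ and $\nu\ell(\nu)$ are bounded on $\Omega$, so $\|G\|\le C/\nu$.

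(ii) The vectors $d$ and $\xi$ are bounded, by (i) and Lemma 2.4(i). All trial points therefore lie in a fixed ball, on which we take $L$. Condition (3.2) holds when $2L\tau\le1$.

(iii) Put $t_j=\tau|\bar v_j|\xi_j$. Since $\tau\|\xi\|_\infty\le1$, Lemma 2.2(i) gives $\bar v+t\in K$. Moreover,

$$
v(s^{k+1})=\bar v+r+\tau Z\xi=(\bar v+t)+(r+\tau\nu\xi).
$$

(iv) Put $\xi_r=Z^{-1}Ed_r$. Then $r^{\mathrm T}\xi_r=-\delta_r$, and $\nu\|\xi_r\|^2\le\delta_r$ by (3.3). Using (i) and (2.2), we get

$$
\|r+\tau\nu\xi_r\|^2\le\|r\|^2-\tau\nu\delta_r\le\|r\|^2-c\|E^{\mathrm T}r\|^2\le\vartheta_0^2\|r\|^2 .
$$

Lemma 2.4(i) gives $\nu\|\xi-\xi_r\|\le\chi\mu\|\nabla f(s)\|$. Now apply (iii).

(v) The increment of $f$ is at most $\tau\nabla f^{\mathrm T}d+\min\{\tau\beta/4,L/2\}\|d\|^2$. Insert $\|d\|^2\le2\alpha^2\|d_f\|^2+2\|d_r\|^2$ and $\beta\|d_f\|^2\le\delta_f$. This gives the upper bound

$$
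-\tau\alpha\delta_f+\tau\nabla f^{\mathrm T}d_r+\tfrac12\tau\alpha^2\delta_f+L\|d_r\|^2 .
$$

The claim follows from (i). □

Part (iii) is the purpose of the scaling. Even when the step is much longer than $\nu$, it can increase the infeasibility only by $O(\nu)$. We enlarge $C_0$ so that $C_0\ge\chi\max_\Omega\|\nabla f\|$, and we make two further assumptions.

**(A2)** All iterates belong to $\Omega$.

**(A3)** $\|r^k\|\le\bar r$ for all $k$.

PROPOSITION 3.2. *Suppose that* (A1) *and* (A2) *hold.*

(i) *If $M$ is a P-matrix, then* (A3) *holds for every initial point and schedule.*

(ii) *For arbitrary $M$ there is $\mu_\Omega>0$ such that* (A3) *holds if $s^0\in X$ and $\mu_0\le\mu_\Omega$.*

(iii) *For arbitrary $M$, if $\mu_k\to0$ and some accumulation point is feasible, then* (A3) *holds after finitely many iterates are discarded.*

*Proof.* Part (i) is Lemma 2.3. Choose $\mu_\Omega$ with $C_0\mu_\Omega\le(1-\vartheta_0)\bar r$. By Lemma 3.1(iv), the conditions $\|r^k\|\le\bar r$ and $\mu_k\le\mu_\Omega$ persist once they both hold. This proves (ii) and (iii). □

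Some restriction is natural for general $M$, since deciding solvability of a linear complementarity problem is NP-complete already for $P_0$-matrices [10].

The residual may lag behind a rapidly decreasing schedule. To account for this, put $\vartheta=(1+\vartheta_0)/2$ and define

$$
\varrho_{-1}=\mu_0+\|r^0\|,\qquad\varrho_k=\max\{\mu_k,\vartheta\varrho_{k-1}\},\qquad\ell_k=\ell(\varrho_k)\le\ell(\mu_k).
$$

The sequence $\{\varrho_k\}$ is nonincreasing, and it tends to zero if $\{\mu_k\}$ does. Call $k$ *settled* if $\varrho_k=\mu_k$, and *unsettled* otherwise. For a constant $\Gamma>0$ put

$$
P_k=\frac{\|r^k\|^2}{2\varrho_{k-1}}+\Gamma\varrho_{k-1},\qquad\Psi_k=f(s^k)+P_k .
$$

These quantities are used only in the analysis.

LEMMA 3.3. *Suppose that* (A1)–(A3) *hold.*

(i) *For all $k$ we have $\nu_k\le C\varrho_k$ and $\ell_k\le C\beta_k$. For settled $k$ we have $\alpha_k\ge c$, $\nu_k\ge\varrho_k$ and $\beta_k\le\ell_k$. At most $C\ell_T$ indices $k\le T$ are unsettled.*

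(ii) *One can choose $\Gamma$, depending only on the problem and $\Omega$, so that $0\le P_k\le C\varrho_k$ and*

$$
P_{k+1}-P_k\le\frac\tau\alpha\Big(\pi^{\mathrm T}Ed+\frac\nu4\|\xi\|^2\Big)\qquad(k\text{ settled}), \tag{3.4}
$$
$$
P_{k+1}-P_k\le-C_0\|r^k\|-\varrho_k\qquad(k\text{ unsettled}). \tag{3.5}
$$

(iii) *For all $k$,* $\ \Psi_k-\Psi_{k+1}\ge\max\{0,\ c\,\alpha\delta_f-C\varrho_k\}$.

*Proof.* (i) Choose $R\ge1$ with $\vartheta_0R/\vartheta+C_0\le R$. Lemma 3.1(iv) and induction give $\|r^k\|\le R\varrho_{k-1}\le R\varrho_k/\vartheta$. This yields the stated comparisons. Each unsettled index multiplies $\varrho_k$ by $\vartheta$, and $\varrho_{-1}\le C$, which gives the count.

(ii) The bound on $P_k$ follows from the bound on $\|r^k\|$. The same bound gives

$$
P_{k+1}-P_k\le\frac{\|r^{k+1}\|^2-\|r^k\|^2}{2\varrho_k}-\Big(\Gamma-\frac{R^2}{2\vartheta}\Big)(\varrho_{k-1}-\varrho_k).
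$$

Take $\Gamma\ge R^2/(2\vartheta)$. If $k$ is settled, then $\varrho_k=\alpha\nu$, and (3.4) follows from Lemma 3.1(iii), $r^{\mathrm T}\xi=\pi^{\mathrm T}Ed$ and $\tau\le\frac12$. If $k$ is unsettled, the first term is at most $R^2\varrho_k/2$, while $\varrho_{k-1}-\varrho_k=(\vartheta^{-1}-1)\varrho_k$. A sufficiently large $\Gamma$ gives (3.5).

(iii) Lemma 3.1(v) and $P_{k+1}\le C\varrho_k$ give the second lower bound. For unsettled $k$, monotonicity follows from Lemma 3.1(v) and (3.5). For settled $k$, add (3.2) and (3.4) and use (3.3):

$$
\Psi_{k+1}-\Psi_k\le\frac\tau\alpha\Big(-d^{\mathrm T}Gd+\frac\beta4\|d\|^2+\frac\nu4\|\xi\|^2\Big)\le0 . \qquad\square
$$

## 4. Global Convergence and Strong Convergence

The merit function $\Psi_k$ does not by itself show how long the iterates stay near a degenerate point. Its decrease may come mostly from slow motion along a face, while the choice of branch takes place at the much smaller scale $\mu_k$. The next lemma removes the slow part by linearizing $f$ at the point, and shows that the linearized merit function still decreases.

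LEMMA 4.1. *Suppose that* (A1)–(A3) *hold, and let $s^*\in(X\cap\Omega)\setminus\mathcal M$. There are $\eta>\eta'>0$, $\Delta>0$ and $C_*$, independent of the initial point and the schedule, with the following properties. Let $k\le k'$ and $\|s^j-s^*\|<\eta$ for $k\le j\le k'$.*

(i) *We have $k'-k+1\le C_*\ell_{k'}$. The constant $C_*$ depends on $s^*$ only through $\nabla f(s^*)$ and $N_K(v(s^*))$.*

(ii) *If moreover $\|s^k-s^*\|<\eta'$, $\varrho_k\le\eta'$, $\ell_{k'}\le2\ell_k$ and $\|s^{k'+1}-s^*\|\ge\eta$, then $\Psi_{k'+1}\le\Psi_k-\Delta$.*

*Proof.* Put $g^*=\nabla f(s^*)$ and $v^*=v(s^*)$. By Lemma 2.2(ii),

$$
\varepsilon_0=\operatorname{dist}\big(-g^*,E^{\mathrm T}N_K(v^*)\big)>0 .
$$

In this proof, constants may also depend on $\varepsilon_0$ and on $\gamma=\gamma(E,g^*)$. They do not depend on $\eta$ or $\eta'$.

Take $\eta$ so small that $\|s-s^*\|<\eta$ implies $r\in N_K(v^*)$ and $|v_i(s)-v_i^*|\le|v_i(s)|$ for all $i$. Define

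$$
\Lambda_j=g^{*\mathrm T}(s^j-s^*)+P_j,\qquad a_j=\|s^j-s^*\| .
$$

At iteration $j$ put $\delta_*=\delta(g^*)$ and $z=\nabla f(s^j)-g^*$, so that $\|z\|\le La_j$. Lemma 2.4(ii) and (iii), the latter with $u=s^j-s^*$, give

$$
\|G^{-1}g^*\|\le\delta_*/\gamma,\qquad\delta_*\ge\gamma\min\{|g^{*\mathrm T}(s^j-s^*)|,1/\beta_j\}. \tag{4.1}
$$

*Decrease of $\Lambda_j$.* We claim that, for small $\eta$,

$$
\Lambda_j-\Lambda_{j+1}\ge c(\alpha\delta_*+\varrho_j)\qquad(k\le j\le k'). \tag{4.2}
$$

Let $j$ be unsettled and let $L\eta\le\gamma/2$. By (4.1) and Lemma 3.1(i),

$$
g^{*\mathrm T}d=-\alpha\delta_*-\alpha z^{\mathrm T}G^{-1}g^*+g^{*\mathrm T}d_r\le-\tfrac12\alpha\delta_*+C_0\|r\| .
$$

Together with (3.5) and $\tau\ge c$, this proves (4.2).

Let $j$ be settled. Put $\hat g=\alpha g^*+E^{\mathrm T}\pi=\alpha(g^*+E^{\mathrm T}r/\mu)$ and $\hat\delta=\delta(\hat g)$. Then $\|\hat g\|\ge\alpha\varepsilon_0\ge c$, so $\hat\delta\ge c\nu$ by Lemma 3.1(i). Also $\alpha^2\delta_*\le2\hat\delta+2\delta_r\le2\hat\delta+2\nu$. Consequently,

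$$
\delta_*+\nu\le C\hat\delta,\qquad\|G^{-1}\hat g\|\le\delta_*/\gamma+\chi\|r\|\le C\hat\delta. \tag{4.3}
$$

Since $d=-G^{-1}\hat g-\alpha G^{-1}z$, we obtain from (4.3), (3.3) and Lemma 2.4(i) that

$$
\hat g^{\mathrm T}d\le-\hat\delta+C\|z\|\hat\delta,\qquad
\frac\nu4\|\xi\|^2\le\frac{\hat\delta}2+\frac\nu2\chi^2\|z\|^2\le\Big(\frac12+C\|z\|^2\Big)\hat\delta .
$$

For small $\eta$, inequality (3.4) now gives

$$
\Lambda_{j+1}-\Lambda_j\le\frac\tau\alpha\Big(\hat g^{\mathrm T}d+\frac\nu4\|\xi\|^2\Big)\le-\frac\tau4\hat\delta .
$$

By (4.3) and $\nu\ge\varrho_j$, this proves (4.2).

*Proof of* (i). There are at most $C\ell_{k'}$ unsettled indices. For settled $j$, combine (4.1) and (4.2) with $\alpha\ge c$, $\beta_j\le\ell_{k'}$ and $0\le P_j\le C\varrho_j$. This gives

$$
\Lambda_j-\Lambda_{j+1}\ge c\min\{|\Lambda_j|+\varrho_{k'},\ 1/\ell_{k'}\}. \tag{4.4}
$$

The values $\Lambda_j$ lie in a fixed interval $[-C,C]$. Cut it at $0$, at the points $\pm2^i\varrho_{k'}$ for $i\ge0$, and at the integer multiples of $1/\ell_{k'}$. There are $O(\ell_{k'})$ pieces. A piece containing $t$ has length at most $\min\{|t|+\varrho_{k'},1/\ell_{k'}\}$. The values $\Lambda_j$ decrease, so by (4.4) each piece contains $\Lambda_j$ for at most $1+1/c$ settled indices. This proves (i).

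*Proof of* (ii). By (4.1), (4.2) and $\|d_r\|\le C\varrho_j$,

$$
\|s^{j+1}-s^j\|\le\alpha\|G^{-1}g^*\|+\|d_r\|+\|G^{-1}z\|\le C(\Lambda_j-\Lambda_{j+1})+La_j/\beta_j .
$$

Thus $a_{j+1}\le(1+L/\beta_j)a_j+C(\Lambda_j-\Lambda_{j+1})$. By part (i), $\beta_j\ge c\ell_k$ and $\ell_{k'}\le2\ell_k$, we have $\sum_{j=k}^{k'}1/\beta_j\le C$. This is the reason for the logarithm in Step 1. Iterating the recursion gives a constant $C_1$ with

$$
a:=a_{k'+1}\le C_1(a_k+\Lambda_k-\Lambda_{k'+1}).
$$

Since $a_k+\Lambda_k\le C\eta'$, it follows that $\Lambda_{k'+1}\le C\eta'-a/C_1$.

Now fix $\eta$ so that also $L\eta\le1/(2C_1)$. The last step has length at most $C/\ell_k\le C/\ell(\eta')$. Hence $\eta\le a\le2\eta$ for small $\eta'$, and

$$
\Psi_{k'+1}\le f(s^*)+\Lambda_{k'+1}+\frac L2a^2\le f(s^*)+C\eta'-\frac\eta{2C_1}.
$$

On the other hand, $\Psi_k\ge f(s^k)\ge f(s^*)-C\eta'$. For sufficiently small $\eta'$, part (ii) holds with $\Delta=\eta/(4C_1)$. □

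THEOREM 4.2. *For every $\varepsilon>0$ there are $\bar\mu>0$ and $C_\varepsilon$, depending only on the problem, $\Omega$ and $\varepsilon$, with the following property. For every initial point and schedule for which* (A1)–(A3) *hold, and for every $T$,*

$$
\#\{k\le T:\ \mu_k\le\bar\mu,\ \operatorname{dist}(s^k,\mathcal M)\ge\varepsilon\}\le C_\varepsilon\log(3+1/\mu_T). \tag{4.5}
$$

*Proof.* The set $Y=\{s\in\Omega:\operatorname{dist}(s,\mathcal M)\ge\varepsilon\}$ is compact. Cover $Y\cap X$ by finitely many open balls with centres $s_i^*\in Y\cap X$ and radii $\eta_i'$ from Lemma 4.1. Let $C_*$ be the largest and $\Delta$ the smallest of the corresponding constants.

On the uncovered part of $Y$, the function $\operatorname{dist}(v(s),K)$ has a positive lower bound. Since $\|r^k\|\le C\varrho_k$, we can choose $\bar\mu\le\min_i\eta_i'$ so that $s^k$ lies in one of the balls whenever $s^k\in Y$ and $\varrho_k\le\bar\mu$. Call such an index $k$ *bad*. An index with $\mu_k\le\bar\mu<\varrho_k$ is unsettled, so by Lemma 3.3(i) it suffices to count the bad indices.

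We cover them by disjoint blocks. Let $k\le T$ be the first bad index not yet covered, and let $\|s^k-s_i^*\|<\eta_i'$. Let $k'\le T$ be the largest index such that $\ell_{k'}\le2\ell_k$ and $\|s^j-s_i^*\|<\eta_i$ for $k\le j\le k'$. By Lemma 4.1(i), the block $\{k,\dots,k'\}$ has at most $C_*\min\{\ell_T,2\ell_k\}$ elements. There are three cases.

1. $k'=T$. This occurs at most once.
2. $\|s^{k'+1}-s_i^*\|\ge\eta_i$. Then $\Psi$ falls by at least $\Delta$ over the block. Since $\{\Psi_k\}$ is nonincreasing and uniformly bounded, this occurs at most $C/\Delta$ times.
3. $\ell_{k'+1}>2\ell_k$. The initial values $\ell_k$ of successive blocks of this kind at least double. Their total length is therefore at most $4C_*\ell_T$.

Adding these bounds and using $\ell_T\le\ell(\mu_T)$ proves (4.5). □

THEOREM 4.3. *Suppose that* (A1)–(A3) *hold and $\mu_k\to0$. Then all accumulation points of $\{s^k\}$ are feasible.*

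(i) *If $\limsup\mu_k^{1/k}=1$, at least one of them is M-stationary.*

(ii) *If $\mu_{k+1}/\mu_k\to1$, all of them are M-stationary, and $\|r^k\|=O(\mu_k)$.*

*Proof.* Feasibility follows from $\|r^k\|\le C\varrho_k\to0$.

(i) The hypothesis means that $\liminf\ell(\mu_T)/T=0$. By (4.5), for every $\varepsilon>0$ infinitely many iterates lie within distance $\varepsilon$ of $\mathcal M$. Since $\mathcal M$ is closed and $\Omega$ is compact, the claim follows.

(ii) We have

$$
\frac{\varrho_k}{\mu_k}=\max\Big\{1,\ \frac{\vartheta\mu_{k-1}}{\mu_k}\cdot\frac{\varrho_{k-1}}{\mu_{k-1}}\Big\}, \tag{4.6}
$$

and $\vartheta\mu_{k-1}/\mu_k\to\vartheta<1$. So all large indices are settled. This gives $\|r^k\|=O(\mu_k)$ and $\ell_{k+1}-\ell_k\to0$.

Suppose that an accumulation point $s^*$ is not M-stationary, and apply Lemma 4.1 to it. Take a large $k$ with $\|s^k-s^*\|<\eta'$. Form a block as in the preceding proof, without the limit $T$. By Lemma 4.1(i), it has at most $2C_*\ell_k$ elements. Hence $\ell_{k'+1}\le\ell_k+o(\ell_k)\le2\ell_k$, so the block ends in case 2. Thus $\Psi_{k'+1}\le\Psi_k-\Delta$ for arbitrarily large $k$. This contradicts the convergence of $\{\Psi_k\}$. □

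We turn to strong convergence, that is, convergence of the whole sequence. Define

$$
\omega(s)^2=\inf_\lambda\Big\{\|\nabla f(s)+E^{\mathrm T}\lambda\|^2+\sum_j|v_j(s)|\lambda_j^2\Big\}.
$$

LEMMA 4.4. *If $f$ is real analytic, then for every $s^*$ there are $\theta\in[\frac12,1)$ and $C$ such that $|f(s)-f(s^*)|^\theta\le C\omega(s)$ near $s^*$.*

*Proof.* We use the nonsmooth Łojasiewicz inequality [3]. Let $\phi$ be subanalytic, with closed domain on which it is continuous. Then, near each point $a$ of the domain, $|\phi-\phi(a)|^\theta$ is bounded by a constant times the norm of any subgradient, for some $\theta\in(0,1)$.

Fix signs $\epsilon_j=\pm1$ with $\epsilon_jv_j(s^*)\ge0$. Let $\phi(s,u)=f(s)$ if $\epsilon_jv_j(s)=u_j^2$ for all $j$, and let $\phi=+\infty$ otherwise. For every $\lambda$, the smooth function $f(s)+\sum_j\lambda_j(v_j(s)-\epsilon_ju_j^2)$ agrees with $\phi$ on its domain. Its gradient

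$$
\big(\nabla f(s)+E^{\mathrm T}\lambda,\ (-2\epsilon_j\lambda_ju_j)_j\big)
$$

is therefore a regular subgradient of $\phi$. Apply the inequality with $u_j=|v_j(s)|^{1/2}$ and minimize over $\lambda$. The finitely many choices of signs cover a neighbourhood of $s^*$, and $\theta$ may be increased. □

THEOREM 4.5. *Suppose that* (A1)–(A3) *hold, $f$ is real analytic and $\sum\sqrt{\mu_k}<\infty$. Then $\sum\|s^{k+1}-s^k\|<\infty$, and $\{s^k\}$ converges to a feasible point. If also $\limsup\mu_k^{1/k}=1$, this point is M-stationary.*

*Proof.* We adapt the usual finite length argument [1]. Constants may now depend on the run. From $\sqrt{\varrho_k}\le\sqrt{\mu_k}+\sqrt{\vartheta\varrho_{k-1}}$ we get $\sum\sqrt{\varrho_k}<\infty$.

Let $\Psi_k\downarrow f^*$ and put $D_k=\Psi_k-f^*$. Then $f=f^*$ on the compact set of accumulation points. Lemma 4.4 and a finite covering give $\theta\in[\frac12,1)$ with $|f(s^k)-f^*|^\theta\le C\omega(s^k)$ for large $k$.

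The vector $\lambda=Z^{-1}Ed_f$ satisfies $\nabla f+E^{\mathrm T}\lambda=-\beta d_f$. Since $|v_j|\le\zeta_j$ and $\beta\ge1$, we get $\omega(s^k)^2\le\beta\delta_f$. Thus, for large $k$,

$$
D_k^\theta\le C\big(\sqrt{\beta\delta_f}+\sqrt{\varrho_k}\big),\qquad
\|s^{k+1}-s^k\|\le\alpha\sqrt{\delta_f/\beta}+C\varrho_k .
$$

By Lemma 3.3(iii), there is $C_2$ such that $\alpha\delta_f>C_2\varrho_k$ implies $D_k-D_{k+1}\ge c\alpha\delta_f>0$. In this case $D_k^\theta\le C\sqrt{\beta\delta_f}$, and concavity gives

$$
D_k^{1-\theta}-D_{k+1}^{1-\theta}\ge(1-\theta)D_k^{-\theta}(D_k-D_{k+1})\ge c\,\alpha\sqrt{\delta_f/\beta}.
$$

In the other case, $\alpha\sqrt{\delta_f/\beta}\le\sqrt{C_2\varrho_k}$. So, in both cases,

$$
\|s^{k+1}-s^k\|\le C\big(D_k^{1-\theta}-D_{k+1}^{1-\theta}\big)+C\sqrt{\varrho_k}.
$$

The right side is summable. The claims about the limit follow from Theorem 4.3. □

## 5. Geometric Schedules

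To show that Theorems 4.2 and 4.3(i) are sharp for Algorithm S, consider, for $\epsilon\in(0,1]$,

$$
\min\ -\epsilon x\quad\text{s.t.}\quad x\le1,\quad w=x+y,\quad0\le w\perp y\ge0. \tag{5.1}
$$

Here $M=1$ is a P-matrix. At a feasible point with $x<1$, conditions (2.1) force $(\lambda^y,\lambda^w)=(\epsilon,-\epsilon)$, which is not allowed. Hence the solution $(1,0)$ is the only M-stationary point.

LEMMA 5.1. *Let $B\ge1$ and $\kappa\in(0,1)$. There is $\epsilon>0$ with the following property. Apply Algorithm S to* (5.1) *from $s^0=(-1,1)$. If $\mu_j\le B\kappa^j$ for all $j<k$, then $s^k\in[-2,2]^2$ and $x^k\le\frac12$.*

*Proof.* Let $\Omega$ be the ball of radius $3$ about the origin. The constants of Lemma 3.1 are uniform in $\epsilon\in(0,1]$. Fix $\kappa_1\in(\max\{\kappa,\vartheta_0\},1)$, and let $\epsilon$ be so small that $\kappa_2=1-\chi\epsilon\ge(1+\kappa_1)/2$. Constants below may depend on $B,\kappa,\kappa_1$, but not on $\epsilon$ or $k$.

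We argue by induction. Assume that $s^j\in\Omega$ and $y^j>0$ for $j<k$. Since $r^0=0$, Lemma 3.1(iv) gives $\|r^j\|\le C\epsilon\kappa_1^j$ for $j\le k$. By Lemmas 2.4(i) and 3.1(i), for $j<k$,

$$
y^{j+1}\ge y^j-\chi\epsilon(y^j+\nu_j)-\chi\|r^j\|\ge\kappa_2y^j-C\epsilon\kappa_1^j .
$$

Divide by $\kappa_2^{j+1}$ and sum. For small $\epsilon$ we obtain

$$
y^k\ge(1-C\epsilon)\kappa_2^k\ge\tfrac12\kappa_2^k>\|r^k\| .
$$

So the $y$-component of $\bar v^k$ is nonzero and its $w$-component is zero. Hence $|w^k|\le\|r^k\|\le C\epsilon$.

Next, $\nabla f^{\mathrm T}d_f\le0$ shows that the $x$-component of $d_f$ is nonnegative. Thus $x^{j+1}\ge x^j-\chi\|r^j\|$, and so $x^k\ge-1-C\epsilon$. Finally, $x^k=w^k-y^k\le C\epsilon$ and $y^k=w^k-x^k\le1+C\epsilon$. For small $\epsilon$, these bounds close the induction. □

Take $B=1$, $\kappa=\frac12$ and a constant schedule $\mu_k\equiv\mu$. All iterates with $k\le\log_2(1/\mu)$ then have distance at least $\frac12$ from $\mathcal M$. So the logarithm in (4.5) is attained on one fixed problem.

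THEOREM 5.2. *For a schedule with $\mu_k\to0$, the following statements are equivalent.*

(i) $\limsup\mu_k^{1/k}=1$.

(ii) *Every run of Algorithm S that satisfies* (A1)–(A3) *has an M-stationary accumulation point.*

(iii) *For every $\epsilon\in(0,1]$, every bounded run on* (5.1) *has an M-stationary accumulation point.*

*Proof.* Theorem 4.3 gives (i)⇒(ii), and Proposition 3.2(i) gives (ii)⇒(iii). If (i) fails, then $\mu_k\le B\kappa^k$ for all $k$, with some $B\ge1$ and $\kappa<1$. Lemma 5.1 then gives a bounded run that stays away from $(1,0)$. □

Thus no geometric schedule works for all problems. For a given problem with a linear objective, however, all sufficiently slow geometric schedules work.

THEOREM 5.3. *Let $f$ be linear. There is $\kappa_0<1$, depending only on the problem and $\Omega$, with the following property. If $\mu_k=\mu_0\kappa^k$ with $\kappa\in[\kappa_0,1)$ and* (A1)–(A3) *hold, then $\{s^k\}$ converges to an M-stationary point $s^*$, and $\|s^k-s^*\|=O(\kappa^k)$.*

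*Proof.* By Theorem 4.5, $s^k\to s^*\in X$. The gradient is constant and there are finitely many normal cones. Hence one constant $C_*$ serves in Lemma 4.1(i) for all points of $(X\cap\Omega)\setminus\mathcal M$.

If $s^*\notin\mathcal M$, fix a large $k$ in that lemma and let $k'\to\infty$. Since $\ell_{k'}\le k'\log(1/\kappa)+O(1)$, we get $1\le C_*\log(1/\kappa)$. This is false when $\kappa_0$ is close to one.

Take also $\kappa_0>\vartheta$. By (4.6), all large indices are settled. So $\alpha_k\ge c$ for large $k$, and $\beta_k=k\log(1/\kappa)+O(1)$. Put $D_k=\Psi_k-f(s^*)\ge0$. Lemma 3.3(iii) and Lemma 2.4(iii) with $u=s^k-s^*$ give, for large $k$,

$$
D_{k+1}\le D_k-c_1\min\{D_k,1/\beta_k\}+C\mu_k,
$$

where $c_1\in(0,1)$ depends only on the problem and $\Omega$.

Since $\sum1/\beta_k=\infty$ and $\sum\mu_k<\infty$, the inequality $D_k\le1/\beta_k$ holds infinitely often. For large $k$ it persists, because $(1-c_1)/\beta_k+C\mu_k\le1/\beta_{k+1}$. So eventually $D_{k+1}\le(1-c_1)D_k+C\mu_k$. With $\kappa_0>1-c_1$, we obtain $D_k=O(\kappa^k)$.

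Finally, Lemmas 2.4(ii) and 3.3(iii) give

$$
\|s^{k+1}-s^k\|\le C(\alpha\delta_f+\mu_k)\le C(D_k+\mu_k).
$$

Summing over the tail proves the rate. □

## 6. Concluding Remarks

Under (A1)–(A3), one linear system for each value of the smoothing parameter suffices to reach M-stationary points of (1.1), including degenerate ones. For Algorithm S, a schedule $\mu_k\to0$ guarantees an M-stationary accumulation point exactly when it is not dominated by a decaying geometric sequence. This makes precise, for one method, the sensitivity to $\mu_k$ reported in [11].

The results have several limits. The necessity in Theorem 5.2 concerns Algorithm S and not every smoothing method, and we prove nothing about the algorithm of [11] at degenerate points. The constant $C_\varepsilon$ comes from a covering argument, so (4.5) is not a polynomial bound in the dimension or in $1/\varepsilon$. A degenerate M-stationary point may still admit a descent direction. We do not claim superlinear convergence, and we have not tested the method numerically.

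It remains open whether longer steps can make a single geometric schedule work for all problems, and whether a logarithmic bound holds for nonlinear complementarity constraints.
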